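\documentclass{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\title{Full stability is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Every finite game has a fully stable set of equilibria in the sense of Kohlberg and Mertens. We show that no algorithm can approximate even one point of such a set for all two-player games in strategic form with integer payoffs. For these games it is also undecidable whether a given pure Nash equilibrium is fully stable, and whether it is strictly proper.
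\end{abstract}

\section{Introduction}

Full stability is one of the three notions of strategic stability defined by Kohlberg and Mertens \cite{KM}. Consider a two-player game with mixed strategy simplices $\Sigma_1,\Sigma_2$. A \emph{restriction} is a pair $(K,J)$ of convex polytopes in the relative interiors of $\Sigma_1$ and $\Sigma_2$. Its equilibria are those of the game in which the players are confined to $K$ and $J$. Call a closed set $S$ of Nash equilibria \emph{robust} if for every $\varepsilon>0$, every restriction close enough to $(\Sigma_1,\Sigma_2)$ in Hausdorff distance has an equilibrium within $\varepsilon$ of $S$. A \emph{fully stable set} is a minimal robust set, and an equilibrium $\mu$ is fully stable if $\{\mu\}$ is. Every game has a fully stable set, and every such set contains a proper equilibrium \cite{KM}. Our main results are the following.

\begin{theorem}\label{thm:search}
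There is no algorithm that, for every two-player game in strategic form with integer payoffs, outputs a rational strategy profile at $\ell_1$-distance less than $1/2$ from some fully stable set.
\end{theorem}

\begin{theorem}\label{thm:verify}
For two-player games in strategic form with integer payoffs, it is undecidable whether a given pure Nash equilibrium is fully stable, and it is undecidable whether it belongs to some fully stable set. For both problems, the set of positive instances is not recursively enumerable.
\end{theorem}

Thus the existence theorem for fully stable sets has no algorithmic version. Nor is there a sound and complete system of finite, mechanically checkable certificates of full stability, whatever length is allowed.

The starting point for this work is a note by Miltersen \cite{Miltersen}. He showed that verifying trembling hand perfection \cite{Selten} is NP-hard for three players, and asked whether perfection and properness \cite{Myerson} have short certificates, and whether properness is easy for two players. After further hardness results in \cite{HMS}, Hansen \cite{Hansen} proved both verification problems $\exists\R$-complete for three players, and Hansen and Lund \cite{HL} proved that verifying properness is NP-complete for two. Finding a proper equilibrium of a two-player game is in PPAD \cite{Sorensen}, and so is finding a quasi-strict one \cite{HN}. All of these problems can be solved in polynomial space.

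The contrast with the other forms of stability is sharper still. Because fully stable sets may use dominated strategies, Kohlberg and Mertens settled on a weaker robustness requirement, which Mertens \cite{Mertens} later replaced by a stronger one. Our theorems do not apply to either. In a two-player game one can compute the stable sets of the weaker kind \cite{JV}, and also a stable set in the sense of Mertens \cite{VJ}. The latter always contains a fully stable set \cite{Govindan}, but by Theorem~\ref{thm:search} one cannot compute where. The difficulty comes from the unbounded number of vertices in a restriction. If that number is bounded, robustness of a given rational equilibrium is a first-order statement about the reals, and so is decidable. Theorem~\ref{thm:verify} therefore shows that no computable bound suffices.

The same method applies to a refinement that uses only Selten's trembles. Impose a positive lower bound on the probability of each pure strategy. Following van Damme \cite{vD}, an equilibrium $\mu$ is \emph{strictly proper} if, for all sufficiently small vectors of bounds, one can choose an equilibrium of the constrained game that depends continuously on the bounds and tends to $\mu$ as they tend to zero.

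\begin{theorem}\label{thm:proper}
For two-player games in strategic form with integer payoffs, it is undecidable whether a given pure Nash equilibrium is strictly proper.
\end{theorem}

We know of no earlier undecidability result for these refinements. Closest in spirit are Datta's universality theorem for Nash equilibria \cite{Datta}, and the theorem of Franek and Kr\v{c}\'al \cite{FK} that robust solvability of systems of equations is undecidable. The latter, like our results, rests on a topological extension problem. From \cite{Miltersen} we borrow a strategy $\bot$ that makes the opponent indifferent, together with trembles on two scales. Strategies with opposite payoffs are used to enforce equations in \cite{Hansen}. Obtaining sections of a projection by optimizing in each fiber is familiar from the theory of fiber polytopes \cite{BS}.

Our games are degenerate and of unbounded size. We leave open whether full stability is decidable for games of a fixed size, or for extensive form games with generic payoffs.

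\section{Proofs}

All three theorems are proved by reduction from a promise problem about continuous right inverses of a linear map. We write $\Delta(V)$ for the set of probability vectors on a finite set $V$, $p(F)$ for $\sum_{v\in F}p_v$, $e_v$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm.

An instance consists of a set $V$ of size $m\ge3$, a rational linear map $\pi:\R^V\to\R^2$, a nonempty family $\F$ of subsets of $V$, each of size at most $m/2$, and a rational number $\theta\in(0,1/4)$. We require that $\pi(\Delta(V))$ is a polygon with $0$ in its interior, and that $\pi u=0$ for the uniform vector $u\in\Delta(V)$. We write the polygon as $4Q$ and put
\[ \varphi(p)=\max_{F\in\F}p(F). \]
A \emph{section} over $D\subseteq 4Q$ is a continuous map $s:D\to\Delta(V)$ with $\pi s(\lambda)=\lambda$ for all $\lambda\in D$.

\medskip
\noindent SECTION:
\begin{enumerate}
\item YES-instances: some section $s$ over $4Q$ has $\varphi(s(\lambda))=1$ for all $\lambda$.
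\item NO-instances: every section $s$ over $2Q$ has $\varphi(s(\lambda))\le1-2\theta$ for some $\lambda$.
\end{enumerate}
Two instances are \emph{compatible} if they have the same $V$, $\pi$ and $\theta$. All Turing machines below start on a blank tape.

\begin{lemma}\label{lem:section}
From two Turing machines $M_1,M_2$ one can compute compatible instances $\I_1,\I_2$ such that $\I_i$ is a YES-instance if $M_i$ halts and a NO-instance otherwise.
\end{lemma}

\begin{proof}
We use the Novikov--Boone theorem in the following form \cite[Chapter 12]{Rotman}: there are a finitely presented group and a computable map from machines to words such that a machine halts exactly when its word is trivial in the group. Triangulating the presentation complex gives a finite simplicial complex $Z$, with vertex set $W$ and realization $|Z|\subseteq\Delta(W)$. Each machine then yields a closed edge walk in $Z$ that is contractible exactly when the machine halts.

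Write a walk as $z_1,\dots,z_n$, with indices modulo $n$. By repeating each term at least three times, we may assume that the two walks have the same length $n\ge6$, and that any four consecutive terms of a walk lie in one simplex of $Z$.

Let $Q$ be a convex $n$-gon whose vertices $a_1,\dots,a_n$, in cyclic order, are rational and sum to zero. Put
\[ T_{\rm in}=\{a_1,\dots,a_n\},\qquad T_j=\{a_j,a_{j+1},4a_j,4a_{j+1}\},\qquad T=\bigcup_j T_j . \]
The polygon $4Q$ is tiled by $Q$ and the trapezoids $\conv T_j$. Let $V=T\times W$ and $\pi e_{(a,z)}=a$. The family $\F$ consists of the sets $T_{\rm in}\times\sigma$, for the simplices $\sigma$ of $Z$, and the sets $T_j\times\{z_j,z_{j+1}\}$.

The side $E_j=[2a_j,2a_{j+1}]$ of $2Q$ is disjoint from $Q$, and from $\conv T_i$ whenever $i\notin\{j-1,j,j+1\}$. Choose a rational $\theta\in(0,1/4)$ such that $2\theta<1/|W|$ and such that $2\theta\diam(4Q)$ is smaller than the distance between the two sets in each of these disjoint pairs. This gives an instance in which only $\F$ depends on the walk. On the union of the trapezoids define a map $\gamma$ into $|Z|$ by
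\[ \gamma\bigl(r((1-t)a_j+ta_{j+1})\bigr)=(1-t)e_{z_j}+te_{z_{j+1}}\qquad(1\le r\le4,\ 0\le t\le1). \]

Suppose that the walk is contractible. Then $\gamma$ extends to a continuous map $h:4Q\to|Z|$. Triangulate $Q$ and the trapezoids by diagonals, and let $b(\lambda)\in\Delta(T)$ be the barycentric coordinates of $\lambda$. The product distribution $s(\lambda)=b(\lambda)\otimes h(\lambda)$ defines a section, and it is always supported on a member of $\F$. So we have a YES-instance.

Conversely, suppose that the instance is not a NO-instance. Then some section $s$ over $2Q$ has $\varphi(s(\lambda))>1-2\theta$ everywhere. Obtain $h(\lambda)\in\Delta(W)$ from the $W$-marginal of $s(\lambda)$ by subtracting $2\theta$ from each coordinate, replacing negative coordinates by zero, and normalizing. Since $2\theta<1/|W|$, the map $h$ is well defined and continuous. If $T'\times\sigma\in\F$ has mass greater than $1-2\theta$ under $s(\lambda)$, then $h(\lambda)$ is supported on $\sigma$, and $\lambda$ is within $2\theta\diam(4Q)$ of $\conv T'$. The first fact shows that $h$ maps $2Q$ into $|Z|$. The second shows that for $\lambda\in E_j$ the set $T'$ is one of $T_{j-1},T_j,T_{j+1}$. Hence $h(\lambda)$ and $\gamma(\lambda)$ both lie in a simplex containing $z_{j-1},\dots,z_{j+2}$. On the boundary of $2Q$, the straight-line homotopy from $\gamma$ to $h$ therefore stays in $|Z|$. As $h$ is defined on all of $2Q$, the walk is contractible.
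\end{proof}

\paragraph{The game.}
Fix compatible instances $\I_1,\I_2$, with functions $\varphi_1,\varphi_2$, and put $\kappa=\theta/(10m)$. For each $\lambda\in3Q$ choose $p^\lambda\in\Delta(V)$ with
\begin{equation}\label{eq:positive}
\pi p^\lambda=\lambda\qquad\text{and}\qquad p^\lambda_v\ge\frac1{4m}>3\kappa\quad\text{for all }v\in V.
\end{equation}
One can take $(3p+u)/4$, where $p\in\Delta(V)$ satisfies $\pi p=4\lambda/3$.

The pure strategies of Player 1 are $o_1,o_2,d_1,d_2,*$ and the elements of $V$. He minimizes a cost, which is the negative of his payoff. Listing the strategies in this order, define the cost vectors
\[ c(\alpha,q,p)=\bigl(\alpha,\ \ 1-\alpha,\ \ \alpha+\kappa+q,\ \ 1-\alpha+\kappa+q,\ \ \kappa-q;\ \ p\bigr) \]
for $\alpha,q\in\R$ and $p\in\R^V$ with $p(V)=1$. They form an affine space $\A$. Let $\Pi\subseteq\A$ be the rational polytope given by
\begin{equation}\label{eq:Pi}
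\begin{gathered}
0\le\alpha\le1,\qquad |q|\le2\kappa,\qquad p\ge0,\qquad \pi p\in3Q,\\
\varphi_1(p)\le1-\theta+\alpha,\qquad \varphi_2(p)\le1-\theta+(1-\alpha).
\end{gathered}
\end{equation}
Informally, $\I_1$ matters when $\alpha$ is near $0$, $\I_2$ matters when $\alpha$ is near $1$, and the strategies $d_1,d_2,*$ keep the two cases apart. As $\varphi_i(u)\le1/2$, the vector $\bar c(\alpha)=c(\alpha,0,u)$ lies in $\Pi$ for all $\alpha\in[0,1]$.

Let $\nu_0=e_{d_1}+e_{d_2}-e_*$. Let $\nu_1,\dots,\nu_r$ be a rational basis of $\{p\in\R^V:p(V)=0,\ \pi p=0\}$, extended by zeros outside $V$. Put
\[ N=\operatorname{span}(\nu_0,\dots,\nu_r),\qquad L=N^\perp. \]
Two vectors of $\A$ differ by an element of $N$ exactly when they have the same $\alpha$ and the same $\pi p$.

Each pure strategy of Player 2 is specified by two vectors indexed by the strategies of Player 1:
\begin{center}
\begin{tabular}{l|c|c}
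Strategy of Player 2 & Cost to Player 1 & Payoff to Player 2\\ \hline
$\bot$ & $0$ & $-\nu_0$\\
a \emph{test} for each $\nu\in\{\nu_0,\pm\nu_1,\dots,\pm\nu_r\}$ & $\bar c(1/2)$ & $\nu$\\
an \emph{offer} for each vertex $c$ of $\Pi$ & $c$ & $0$
\end{tabular}
\end{center}
This defines a game $\Gamma(\I_1,\I_2)$ that is computable from the instances. Multiplying by a common denominator makes its payoffs integers without changing any best reply.

If Player 1 plays $x\in L$, every strategy of Player 2 earns zero. If $x\notin L$, then $\bot$ or some test earns a positive payoff, so no offer is a best reply. Let $C(y)$ be the expected cost vector when Player 2 plays $y$. For $y\ne\bot$ we have
\[ C(y)=(1-y_\bot)\,c_y\qquad\text{for some }c_y\in\Pi. \]
The pure profiles $\mu_i=(o_i,\bot)$ are Nash equilibria, since both players are indifferent between all their strategies there. Let $R_i\subseteq\Sigma_1$ be the segment joining $o_i$ to the equal mixture of $d_i$ and $*$.

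\begin{proposition}\label{prop:main}
Let $i\in\{1,2\}$ and suppose that $\I_i$ is a NO-instance. In the game $\Gamma(\I_1,\I_2)$:
\begin{enumerate}
\item[(a)] the equilibrium $\mu_i$ is fully stable;
\item[(b)] if $\I_{3-i}$ is a YES-instance, every fully stable set is contained in $R_i\times\Sigma_2$.
\end{enumerate}
\end{proposition}

The construction is symmetric under exchanging the indices $1$ and $2$ and replacing $\alpha$ by $1-\alpha$. So each part need only be proved for one value of $i$.

We will twice use a standard consequence of separation: if compact convex subsets of a polytope converge to it, they eventually contain any given compact subset of its relative interior. For a polytope $K$ put
\[ f_K(c)=\min_{x\in K}c\cdot x. \]
This function is concave. If $K$ is at Hausdorff distance $\delta$ from $\Sigma_1$, then $f_K(c)=\min c+O(\delta)$ uniformly on bounded sets, where $\min c$ is the smallest coordinate of $c$.

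A \emph{tie} of $K$ is a pair $(x,c)$ with $x\in K\cap L$, $c\in\Pi$ and $c\cdot x=f_K(c)$. For $x\in L$ and $y\in J$, the profile $(x,y)$ is an equilibrium of the restriction $(K,J)$ exactly when $(x,c_y)$ is a tie of $K$.

\begin{lemma}\label{lem:tie}
A vector $c\in\Pi$ occurs in a tie of a polytope $K$ if and only if it maximizes $f_K$ on $c+N$.
\end{lemma}

\begin{proof}
If $(x,c)$ is a tie and $\nu\in N$, then $f_K(c+\nu)\le(c+\nu)\cdot x=f_K(c)$. If $c$ occurs in no tie, the face of $K$ on which $c$ is minimized is disjoint from $L$. Separation gives $\nu\in N$ with $\nu\cdot x>0$ on that face. Since $K$ has finitely many vertices, $f_K(c+t\nu)>f_K(c)$ for small $t>0$.
\end{proof}

\paragraph{A NO-instance forces a tie.}
Maximizing $f_K$ on cosets of $N$ produces, after regularization, a section. The NO condition forces one of the maximizers into $\Pi$.

\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
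Take $i=1$. Consider the compact sets
\[ B=\{c\in\A:c\ge0\},\qquad
\Pi_0=\{c=c(\kappa/2,q,p):\ \min c\ge\kappa/4,\ \pi p\in2Q,\ \varphi_1(p)\le1-2\theta\}. \]
On $\Pi_0$ we have $|q|\le5\kappa/4$, and all the constraints in \eqref{eq:Pi} hold strictly. So $\Pi_0$ lies in the interior of $\Pi$ relative to $\A$. We claim that every polytope $K\subseteq\Sigma_1$ close enough to $\Sigma_1$ has a tie $(x,c)$ with $c\in\Pi_0$.

Assume that $|f_K(c)-\min c|<\kappa/16$ on $B$, and put $\Phi_t(c)=f_K(c)-t\|c\|^2$. For all small $t>0$ we have $|\Phi_t(c)-\min c|<\kappa/8$ on $B$. For $\lambda\in2Q$ let $c^\lambda=c(\kappa/2,0,p^\lambda)$. Its $o_1$-coordinate is $\kappa/2$, and all its other coordinates are at least $\kappa$. The function $\Phi_t$ is continuous and strictly concave, and tends to $-\infty$ at infinity. So it has a unique maximizer $c_t(\lambda)$ on $c^\lambda+N$. This coset depends affinely on $\lambda$, and hence $c_t(\lambda)$ is continuous in $\lambda$.

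Moreover, $\min c_t(\lambda)\ge\kappa/4$. Otherwise the segment from $c^\lambda$ to $c_t(\lambda)$ would contain a point $c'\in B$ with $\min c'=\kappa/4$, and concavity would give
\[ 3\kappa/8>\Phi_t(c')\ge\Phi_t(c^\lambda)>3\kappa/8 . \]
The $V$-coordinates of $c_t$ therefore form a section over $2Q$. Since $\I_1$ is a NO-instance, $c_t(\lambda_t)\in\Pi_0$ for some $\lambda_t$. Keep $K$ fixed, and let $c\in\Pi_0$ be a limit point of these vectors as $t\to0$. For each $\nu\in N$, the inequality $\Phi_t(c_t(\lambda_t)+\nu)\le\Phi_t(c_t(\lambda_t))$ gives $f_K(c+\nu)\le f_K(c)$ in the limit. Lemma~\ref{lem:tie} now yields the claimed tie $(x,c)$.

We have $c\in c^\lambda+N$ for some $\lambda\in2Q$. Since $x\in L$,
\[ \frac\kappa2+\frac\kappa2(1-x_{o_1})\ \le\ c^\lambda\cdot x\ =\ c\cdot x\ =\ f_K(c)\ \le\ \frac\kappa2+O(\delta), \]
where $\delta$ is the distance from $K$ to $\Sigma_1$. Thus $x$ is within $O(\delta)$ of $o_1$.

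Finally, fix $\varepsilon\in(0,1)$. The set $C(\Sigma_2)$ is the pyramid $\conv(\{0\}\cup\Pi)$, and $\varepsilon\Pi_0$ is a compact subset of its relative interior. So $\varepsilon\Pi_0\subseteq C(J)$ for every polytope $J\subseteq\Sigma_2$ close enough to $\Sigma_2$. Choose $y\in J$ with $C(y)=\varepsilon c$. Adding the first two coordinates shows that $1-y_\bot=\varepsilon$, and hence $c_y=c$. Therefore $(x,y)$ is an equilibrium of $(K,J)$ within $2\varepsilon+O(\delta)$ of $\mu_1$. The set $\{\mu_1\}$ is thus robust. It is minimal because the empty set is not robust.
\end{proof}

\paragraph{A YES-instance lets us remove ties.}
Part (b) needs three lemmas. The first shows that ties can occur only in two separate regions.

\begin{lemma}\label{lem:location}
Let $(x_k,c_k)$ be ties of polytopes $K_k\to\Sigma_1$, and suppose that they converge to $(x,c)$, where $c=c(\alpha,q,p)$. Then either $\alpha\le4\kappa$ and $x\in R_1$, or $\alpha\ge1-4\kappa$ and $x\in R_2$.
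\end{lemma}

\begin{proof}
In the limit, $x\in\Sigma_1\cap L$ and $c\cdot x=\min c$. Since $*$ costs at most $3\kappa$, so does every strategy used by $x$. The vector $p-p^{\pi p}$, extended by zeros, lies in $N$. Hence
\[ 3\kappa\,x(V)\ \ge\ \sum_{v\in V}p_vx_v\ =\ \sum_{v\in V}p^{\pi p}_vx_v, \]
and \eqref{eq:positive} forces $x(V)=0$. As $x_*=x_{d_1}+x_{d_2}$, the strategy $x$ uses at least one of $o_1,d_1,o_2,d_2$. Using $o_1$ or $d_1$ requires $\alpha\le4\kappa$, and using $o_2$ or $d_2$ requires $\alpha\ge1-4\kappa$. These conditions exclude each other, and the claim follows.
\end{proof}

Let $\Pi_1$ be the part of $\Pi$ where $\alpha\le5\kappa$, and $\Pi_2$ the part where $\alpha\ge1-5\kappa$. The next lemma destroys the ties in $\Pi_1$ and creates no new ones in $\Pi_2$.

\begin{lemma}\label{lem:surgery}
Suppose that $\I_1$ is a YES-instance, and let $K_k\to\Sigma_1$ be polytopes in the relative interior of $\Sigma_1$. There are polytopes $K_k'\to\Sigma_1$ in the relative interior of $\Sigma_1$, and numbers $\varepsilon_k\to0$, such that for large $k$:
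\begin{enumerate}
\item[(i)] $K'_k$ has no tie $(x,c)$ with $c\in\Pi_1$;
\item[(ii)] for every tie $(x,c)$ of $K'_k$ with $c\in\Pi_2$, there is a tie $(\tilde x,c)$ of $K_k$ with $\|x-\tilde x\|\le\varepsilon_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_0$ be a section witnessing that $\I_1$ is a YES-instance. Then
\[ s(\lambda)=\Bigl(1-\frac\theta2\Bigr)s_0\Bigl(\frac{\lambda}{1-\theta/2}\Bigr)+\frac\theta2\,u \]
is a section over $3Q$. Its coordinates are at least $\theta/(2m)\ge3\kappa$, and $\varphi_1(s(\lambda))\ge1-\theta/2$. The compact set
\[ P=\{p\in\Delta(V):\pi p\in3Q,\ \varphi_1(p)\le1-\theta+5\kappa\} \]
contains the $V$-part of every vector of $\Pi_1$. It misses the image of $s$, because $5\kappa<\theta/2$. So there is $\rho>0$ with $\|p-s(\pi p)\|^2\ge3\rho$ for all $p\in P$.

We first construct a concave function that prefers $s$ to $P$ in every fiber of $\pi$. For $w\in P$ and a constant $M$, put
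\[ \ell_w(p)=M\bigl(\|\pi p-\pi w\|^2-\|\pi p\|^2\bigr)-\bigl(p-s(\pi w)\bigr)\cdot\bigl(w-s(\pi w)\bigr). \]
This is an affine function of $p$. At $p=s(\lambda)$ the inner product is bounded, and by uniform continuity of $s$ it is at most $\rho$ whenever $\lambda$ is close enough to $\pi w$. We can therefore fix $M$ so large that
\[ \ell_w(s(\lambda))\ge-M\|\lambda\|^2-\rho\qquad\text{for all }w\in P,\ \lambda\in3Q. \]
On the other hand, $\ell_w(w)\le-M\|\pi w\|^2-3\rho$. So $\ell_w(p)<-M\|\pi p\|^2-2\rho$ for $p$ in a neighborhood of $w$. Choose a finite set $P'\subseteq P$ whose neighborhoods cover $P$, and let $g=\min_{w\in P'}\ell_w$. Then
\begin{equation}\label{eq:gap}
g(s(\pi p))\ge g(p)+\rho\qquad\text{for all }p\in P.
\end{equation}

Next we turn $g$ into a polytope. Choose $\Lambda$ so large that, for $w\in P'$ and $p\in\Delta(V)$, the quantity $\ell_w(p)+\Lambda(2\alpha-1)$ is negative when $\alpha\le5\kappa$ and positive when $\alpha\ge1-5\kappa$. This quantity is an affine function of $c=c(\alpha,q,p)\in\A$. Since $c_{o_1}+c_{o_2}=1$ on $\A$, it can be written as $c\cdot h_w$ for some vector $h_w$. The vector $\sum_{v\in V}e_v-e_{o_1}-e_{o_2}$ is orthogonal to every $c\in\A$ and has coordinate sum $m-2\ne0$. By adding a multiple of it, we may assume that the coordinates of $h_w$ sum to zero. Let
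\[ H=\conv\bigl(\{0\}\cup\{h_w:w\in P'\}\bigr),\qquad K_k^+=K_k+\delta_k^{1/2}H, \]
where $\delta_k>0$ is the distance from $K_k$ to $\Sigma_1$.

For $c\in\Pi_2$, the only minimizer of $c$ on $H$ is $0$. Hence $K_k^+$ and $K_k$ have exactly the same ties with $c\in\Pi_2$.

For $c=c(\alpha,q,p)\in\Pi_1$, let $\hat c=c(\alpha,q,s(\pi p))$, which lies in $c+N$. The $V$-coordinates of $\hat c$ are at least $3\kappa\ge\hat c_*$, and its other coordinates are those of $c$. So $\min\hat c\ge\min c$. By \eqref{eq:gap} and the choice of $\Lambda$, also $f_H(\hat c)\ge f_H(c)+\rho$. Since $f_{K_k^+}=f_{K_k}+\delta_k^{1/2}f_H$, we obtain
\[ f_{K_k^+}(\hat c)-f_{K_k^+}(c)\ \ge\ \rho\,\delta_k^{1/2}-O(\delta_k)\ >\ 0 \]
for large $k$, uniformly on $\Pi_1$. By Lemma~\ref{lem:tie}, $K_k^+$ has no tie with $c\in\Pi_1$.

It remains to move $K_k^+$ inside the simplex. Let $x^\circ\in L$ be the mixed strategy with weights proportional to $2$ on $*$ and $1$ on every other pure strategy. Put
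\[ K'_k=(1-\delta_k^{1/4})K_k^++\delta_k^{1/4}x^\circ. \]
The coordinates of each point of $K_k'$ sum to one, and they are positive for large $k$. Also $K'_k\to\Sigma_1$. The homothety from $K_k^+$ to $K'_k$ preserves $L$ and the minimizers of every linear function, and it moves points by $O(\delta_k^{1/4})$. This gives (i) and (ii).
\end{proof}

The last lemma deals with the equilibria that do not come from ties. Let $\tau$ be a mixture of offers with $C(\tau)=\bar c(1)$, and let $y^\circ$ be the uniform strategy of Player 2. For small $t>0$ put
\[ J(t)=(1-t-t^2)\Sigma_2+t\tau+t^2y^\circ. \]

\begin{lemma}\label{lem:default}
Let $K_k\to\Sigma_1$ and $t_k\to0$. If $(x_k,y_k)$ are equilibria of restrictions $(K_k,J(t_k))$ with $x_k\notin L$, and they converge to $(x,y)$, then $(x,y)=\mu_2$.
\end{lemma}

\begin{proof}
We have $y_k=(1-t_k-t_k^2)\tilde y_k+t_k\tau+t_k^2y^\circ$, where $\tilde y_k$ is an unrestricted best reply to $x_k$. As $x_k\notin L$, the strategy $\tilde y_k$ uses only $\bot$ and tests. Let $\beta_k$ be the total weight that $(1-t_k-t_k^2)\tilde y_k$ puts on tests. Then
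\[ c_{y_k}=\frac{\beta_k\,\bar c(1/2)+t_k\,\bar c(1)}{\beta_k+t_k}+O(t_k). \]
Passing to a subsequence, we may assume that $c_{y_k}\to\bar c(\alpha)$ for some $\alpha\in[1/2,1]$. Note that $\alpha=1/2$ if $y\ne\bot$. The strategy $x$ minimizes $\bar c(\alpha)$ on $\Sigma_1$. Under this cost vector, $d_2$ costs more than $o_2$, while $o_1$, $d_1$ and the elements of $V$ cost more than $*$. So $x$ uses only $o_2$ and $*$.

If $\beta_k=0$ infinitely often, then $\alpha=1$, and hence $x=o_2$. Otherwise some fixed test is at least as good as $\bot$ against infinitely many $x_k$, and hence against $x$. But against $x$, the strategy $\bot$ earns $x_*$, while each test earns $-x_*$ or $0$. So again $x=o_2$. In both cases the optimality of $o_2$ gives $1-\alpha\le\kappa$. Thus $\alpha\ne1/2$, and $y=\bot$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
Take $i=2$, and let $S$ be fully stable. If $\mu_2\in S$, then $S=\{\mu_2\}$ by part (a) and minimality. So assume that $\mu_2\notin S$. We show that the closed set $S'=S\cap(R_2\times\Sigma_2)$ is robust, which implies $S=S'$. It suffices to show that every sequence of restrictions $(K_k,J_k)\to(\Sigma_1,\Sigma_2)$ has a subsequence with equilibria converging to a point of $S'$.

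Let $K_k'$ be given by Lemma~\ref{lem:surgery}. Each $J(t)$ is a compact subset of the relative interior of $\Sigma_2$, so we can let $t_k\to0$ slowly enough that $J(t_k)\subseteq J_k$ for large $k$. Since $S$ is robust, along a subsequence there are equilibria $(x_k,y_k)$ of $(K'_k,J(t_k))$ converging to some $(x,y)\in S$. We may assume that $c_{y_k}$ converges too.

As $(x,y)\ne\mu_2$, Lemma~\ref{lem:default} shows that $x_k\in L$ for large $k$. So $(x_k,c_{y_k})$ is a tie of $K_k'$. The first alternative of Lemma~\ref{lem:location} would put $c_{y_k}$ in $\Pi_1$ for large $k$, contradicting Lemma~\ref{lem:surgery}(i). Hence $x\in R_2$, and $c_{y_k}\in\Pi_2$ for large $k$. By Lemma~\ref{lem:surgery}(ii), there are ties $(\tilde x_k,c_{y_k})$ of $K_k$ with $\tilde x_k\to x$. Since $y_k\in J_k$, the profiles $(\tilde x_k,y_k)$ are equilibria of the original restrictions $(K_k,J_k)$. They converge to $(x,y)\in S'$.
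\end{proof}

\paragraph{The three theorems.}
We can now complete the reductions.

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Given a machine $M$, let $M_i$ be a machine that halts exactly when $M$ halts with output $i$. Form $\Gamma(\I_1,\I_2)$ by Lemma~\ref{lem:section}. Suppose that an algorithm as in the theorem exists, and let $(x,y)$ be its output on this game. The function
\[ \psi(x)=x_{o_1}+x_{d_1}-x_{o_2}-x_{d_2} \]
is at least $1/2$ on $R_1$, at most $-1/2$ on $R_2$, and $1$-Lipschitz in the $\ell_1$-norm. If $M$ outputs $1$, then $\I_1$ is a YES-instance and $\I_2$ is a NO-instance, so Proposition~\ref{prop:main}(b) gives $\psi(x)<0$. Likewise $\psi(x)>0$ if $M$ outputs $2$. The algorithm halts on every game, so the sign of $\psi(x)$ is a total computable function of $M$. This is impossible, since the machines with output $1$ and those with output $2$ are recursively inseparable.
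\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
Let $M_1$ be a given machine and let $M_2$ be one that never halts. Form $\Gamma(\I_1,\I_2)$. If $M_1$ does not halt, then $\mu_1$ is fully stable by Proposition~\ref{prop:main}(a). If $M_1$ halts, then by Proposition~\ref{prop:main}(b) no fully stable set contains $\mu_1$. So the complement of the halting problem many-one reduces to both problems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
We reduce from a single instance of SECTION, using a different game. Let $a_1,\dots,a_n$ be the vertices of $Q$. The pure strategies of Player 1 are $\bot,o,d,r_1,\dots,r_n$, the elements of $V$, and the members of $\F$. For a mixed strategy $x$ write
\[ \xi=\sum_jx_{r_j},\qquad w_v=x_v-x_o\quad(v\in V),\qquad z_F=x_F-x_o\quad(F\in\F), \]
and consider the homogeneous linear system
\begin{equation}\label{eq:system}
w\ge0,\qquad w(V)=\xi,\qquad \pi w=3\sum_jx_{r_j}a_j,\qquad z_F\le w(F)-(1-\theta)\xi\quad(F\in\F).
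\end{equation}
Write it as a finite list of inequalities $b\cdot x\le0$ with integer coefficients. For each of them, Player 2 has a test strategy with payoff $b\cdot x$. She also has a strategy $F$ with payoff $z_F$ for each $F\in\F$, and two strategies $\bot,d'$ with payoff $0$. Against her mixed strategy $y$, Player 1 receives $-1$ from each $r_j$, receives $y_{d'}-\sum_Fy_F$ from $d$, and receives $0$ from every other strategy. The profile $\mu=(\bot,\bot)$ is a Nash equilibrium.

Let $\eta$ and $\zeta$ be the vectors of lower bounds of the two players. A profile respecting the bounds is an equilibrium of the constrained game exactly when every pure strategy played above its bound is a best reply.

We claim that $\mu$ is strictly proper for a YES-instance. Let $s$ be a witnessing section. Given small $\eta,\zeta$, set $x_{r_j}=\eta_{r_j}$, $x_d=\eta_d$ and $x_o=2\|\eta\|_1$. Put $p=s\bigl(3\sum_jx_{r_j}a_j/\xi\bigr)$, and determine $x_v$, $x_F$ and $y_F$ by
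\[ w=\xi p,\qquad z_F=\xi\min\{0,\,p(F)-1+\theta\},\qquad y_F=\zeta_F+\frac{\zeta_{d'}}{\theta}\max\{0,\,p(F)-1+\theta\}. \]
Player 2 plays $d'$ and the tests at their bounds, and both players put the remaining probability on $\bot$. This profile respects the bounds, depends continuously on them, and tends to $\mu$ as they tend to zero. It satisfies \eqref{eq:system} and $z_F\le0$. Since $p(F)=1$ for some $F$, the payoff of $d$ is negative. So no pure strategy has a positive payoff. Every strategy played above its bound has payoff zero, because $y_F>\zeta_F$ implies $z_F=0$. The profile is therefore an equilibrium, which proves the claim.

Conversely, suppose that $\mu$ is strictly proper. Write $0$ as a convex combination of the $a_j$ with a vector $\omega^0$ of positive weights. Let $b(\cdot)$ denote barycentric coordinates in a triangulation of $Q$ by diagonals. For $\lambda\in2Q$, the probability vector $\omega(\lambda)=\frac23b(\lambda/2)+\frac13\omega^0$ is positive and continuous in $\lambda$, and $3\sum_j\omega_j(\lambda)a_j=\lambda$.

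Set $\eta_{r_j}=\varepsilon\omega_j(\lambda)$, and fix the other bounds independently of $\lambda$, with $\zeta_{d'}>\sum_F\zeta_F$. If $\varepsilon$ and these bounds are small enough, then for every $\lambda$ both players play $\bot$ above its bound in the chosen equilibrium. So no pure strategy has a positive payoff, and in particular \eqref{eq:system} holds. The $r_j$ are never best replies, so $x_{r_j}=\eta_{r_j}$ and $\xi=\varepsilon$. Thus $s(\lambda)=w/\varepsilon$ is a section over $2Q$. Since the payoff of $d$ is not positive,
\[ \sum_Fy_F\ \ge\ y_{d'}\ \ge\ \zeta_{d'}\ >\ \sum_F\zeta_F. \]
Player 2 therefore plays some $F$ above its bound. For this $F$ we have $z_F=0$, and \eqref{eq:system} gives $s(\lambda)(F)\ge1-\theta$. Hence $\varphi(s(\lambda))\ge1-\theta$ for every $\lambda\in2Q$, and the instance is not a NO-instance.

By Lemma~\ref{lem:section}, an algorithm for strict properness would decide the halting problem.
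\end{proof}

\end{document}
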